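# Minimax Wasserstein Transfer Learning for Multivariate Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein transfer learning uses a source population to improve the estimation of a distribution-valued target. Its error bound is a product of the source–target discrepancy $\psi$ and the sampling error $n^{-1/2}$ of $n$ target distributions. For univariate distributions this product never beats the better of the two data sets used alone. We ask whether it is ever the true rate, and show that it is for multivariate distributions. On the unit ball of $\mathbb R^d$, $d\ge2$, the minimax excess Fréchet risk is

$$
\min\Big\{\psi^2,\ \psi\sqrt{\frac{1+d\psi}{n}}\Big\}
$$

up to absolute constants, with no regularity assumptions. Source and target together can therefore be polynomially better than either alone, and transfer lowers the effective dimension from $d$ to $1+d\psi$. A convex program attains the rate. We also determine the price of not knowing $\psi$, show that informative sources cannot in general be identified when $d\ge2$, and extend the product rate to local Fréchet regression.

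## 1 Introduction

Transfer learning borrows information from related populations when target data are scarce. Zhang, Zhang, Zhou and Zhou (2025) brought this idea to regression with univariate distributions as responses. Their method, WaTL, forms a pilot estimate from the sources and corrects its bias with the $n$ target observations. When source data are abundant, their Theorem 2 bounds the squared Wasserstein error by $O_p(n^{-1/2+\epsilon}\psi)$.

The product suggests that the two data sets cooperate. On the line, however, the source alone has squared error at most $\psi^2$, and the target alone has squared error $O(1/n)$. The product $\psi/\sqrt n$ is the geometric mean of these bounds, so it never improves on the smaller one. In particular, it promises a gain only if $\psi\ll n^{-1/2}$, when the source is already closer to the target than the target sample can resolve.

Zhang et al. close by proposing an extension to multivariate distributions. This leads to our question: *does their product bound survive for the Wasserstein metric on $\mathbb R^d$, and is it ever the true rate?*

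Both answers are yes. We measure error by the excess Fréchet risk, which on the line is exactly the squared Wasserstein error. For every fixed $d\ge2$ and every $\psi\ge n^{-1/2}$, the minimax rate is $\psi/\sqrt n$. Any source with $\psi\to0$ improves on the target-only rate, however slowly $\psi$ decreases.

### 1.1 Contributions

**Methodology.** We replace the bias correction of WaTL by a convex program over couplings with the pilot. Its penalty combines a conditional variance and a conditional entropy at every spatial scale. A validation step handles an unknown discrepancy.

**Minimax theory.** Theorems 1 and 2 determine the minimax risk jointly in $n$, $d$ and $\psi$, with no logarithmic gap. The distributions may have atoms, and the Fréchet mean need not be unique or stable. The rate is free of the dimension when $\psi\le1/d$.

**Adaptation and regression.** Theorem 3 gives the optimal adaptive rate, in which $1+d\psi$ becomes $\log(e+n\psi^2)+d\psi$. Theorem 4 shows that the source selection guarantee of Zhang et al. fails in dimension two for every procedure, while a strict majority of informative sources suffices for transfer. Theorem 5 gives the rate $\min\{\psi^2,\psi n^{-2/5}\}$ for local Fréchet regression.

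### 1.2 Related Work

**Transfer learning.** Rates faster than both single-sample rates are known for scalar regression under covariate shift (Zhou and Yang, 2025; Zamolodtchikov, 2026). Here they arise from the geometry of the response space and occur even without covariates. Chakraborty and Maity (2026) study the cost of adaptation to several sources for Euclidean parameters.

**Wasserstein barycenters.** Ahidar-Coutrix, Le Gouic and Paris (2020) and Carlier, Delalande and Mérigot (2024) give rates for empirical barycenters under growth or density conditions. Le Gouic et al. (2023) obtain the rate $1/n$ when the transport potentials are sufficiently regular. Hundrieser, Eltzner and Huckemann (2024) show that uniform estimation in distance fails near populations with several Fréchet means.

For the excess risk, Portales, Pauwels and Cazelles (2025) treat barycenters with a bounded number of atoms. The closest upper bound is that of Dvinskikh (2021): mirror descent on a grid of $M$ points has excess risk $O(\sqrt{\log M/n})$, which gives $O(\sqrt{d\log n/n})$ on the ball. We know of no earlier result that determines how the risk depends on the Wasserstein distance to a pilot.

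**Stochastic convex optimization.** In Hilbert space, the bound "initial distance divided by $\sqrt n$" is classical (Nemirovski and Yudin, 1983). It does not apply here. The Fréchet functional is convex under mixing but not along geodesics, and the Wasserstein metric is not a norm on mixtures.

We borrow several tools:

- leave-one-out stability (Bousquet and Elisseeff, 2002; Koren and Levy, 2015);
- entropies weighted by scale (Bubeck et al., 2019);
- validation penalized by the distance to a reference point (Lawrence et al., 2026);
- a hidden matching, as in database alignment (Cullina, Mittal and Kiyavash, 2018).

The logarithm in Theorem 3 parallels the Euclidean price of adaptivity in Carmon and Hinder (2024). The new ingredients are the stability inequality of Lemma 3, which produces the factor $1+d\psi$, and the populations that show it is sharp.

## 2 Preliminaries

### 2.1 Notations

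Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and $|\cdot|$ the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines. We write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$, and use $\mathrm{KL}$, $\chi^2$ and $H$ for relative entropy, chi-square divergence and Shannon entropy. The image of $\mu$ under a map $T$ is $T_\#\mu$. Ties are broken by a fixed rule.

### 2.2 Wasserstein Space

Let $\mathcal W$ be the compact space of probability measures on $\mathbb B$ with the 2-Wasserstein metric $W$. The map $\mu\mapsto W^2(\nu,\mu)$ is convex under mixing. Since $W\le2$,

$$
|W^2(\nu,\mu)-W^2(\nu,\mu')|\le4W(\mu,\mu'). \tag{1}
$$

We use two standard facts (Villani, 2009, Theorem 5.10 and Corollary 5.22). First, for $\mu,\nu\in\mathcal W$ there are bounded measurable $\phi,\chi$ with $\phi(y)+\chi(w)\le|y-w|^2$, and equality holds almost surely under an optimal coupling $(Y,V)$ of $\mu$ and $\nu$. Second, this coupling can be chosen measurably in $(\mu,\nu)$. For a given $\mu$, we write $v_\nu(y)=E(V\mid Y=y)\in\mathbb B$.

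### 2.3 Fréchet Regression

For a law $P$ on $\mathcal W$, define

$$
F_P(\mu)=\int W^2(\nu,\mu)\,P(d\nu),\qquad \mathcal E_P(\mu)=F_P(\mu)-\min_{\mathcal W}F_P .
$$

Minimizers of $F_P$ are Fréchet means. They also minimize $F_P$ over all measures on $\mathbb R^d$, because projecting $\mu$ onto $\mathbb B$ cannot increase $F_P$. In Fréchet regression (Petersen and Müller, 2019), $P$ is the conditional law of the response at a query point, and $\mathcal E_P$ is the excess prediction risk there.

For $d=1$, the quantile representation gives $\mathcal E_P(\mu)=W^2(\mu,m)$, where $m$ is the Fréchet mean. For $d\ge2$, our upper bounds become bounds on $W$ under any growth condition $\mathcal E_P(\mu)\ge\gamma W^\beta(\mu,m)$. We assume no such condition.

The main text treats a sample from $P$, or from a law close to $P$. This includes the global Fréchet regression target at the covariate mean, where all weights equal one. Appendix B treats local regression.

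## 3 Methodology

### 3.1 Setup

We observe target distributions $\nu_1,\dots,\nu_n$ and a pilot $\rho\in\mathcal W$. The pilot is the Fréchet mean of a source, or an estimate of it that is independent of the target sample. For $0\le\psi\le2$, let $\mathcal P(\rho,\psi)$ be the set of laws $P$ that have a Fréchet mean within distance $\psi$ of $\rho$. The minimax risk is

$$
\mathfrak R_d(n,\psi)=\inf_{\widehat m}\ \sup_{\rho\in\mathcal W}\ \sup_{P\in\mathcal P(\rho,\psi)}E\,\mathcal E_P(\widehat m),
$$

where $\widehat m$ may use $\rho$, $\psi$ and $n$ independent draws from $P$. At $\psi=2$ the pilot carries no information.

### 3.2 Multivariate Wasserstein Transfer Learning

Fix $\psi\in(0,2]$ and put $r=3\psi$. Let $\mathcal Y\subset\mathbb B$ be a finite $(\psi/\sqrt n)$-net with nearest-point map $\Pi$. Let $\mathcal K$ be the set of laws $\kappa$ of a pair $(Z,Y)$ on $\operatorname{supp}(\Pi_\#\rho)\times\mathcal Y$ such that

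$$
Z\sim\Pi_\#\rho,\qquad E_\kappa|Y-Z|^2\le r^2 .
$$

This set is compact and convex. Write $\mu_\kappa$ for the law of $Y$.

We record the displacement $Y-Z$ at the scales $\ell_j=2^{1-j}$, $j\ge0$. Put $T_j=0$ if $|Y-Z|\le\ell_j$. Otherwise let $T_j$ be the point nearest to $Y-Z$ in a fixed maximal $\ell_j$-separated subset of $\mathbb R^d$. Then

$$
|Y-Z-T_j|\le\ell_j,\qquad T_j=0\iff|Y-Z|\le\ell_j. \tag{2}
$$

Let $S_0=Z$ and $S_j=(Z,T_1,\dots,T_j)$. Choose $J\ge1$ so large that $S_J$ determines $(Z,Y)$. Define

$$
\sigma_j^2(\kappa)=E_\kappa|Y-E_\kappa(Y\mid S_j)|^2,\qquad H_j(\kappa)=H_\kappa(S_j\mid Z).
$$

With $t_j=r/\ell_j$, $\omega_j=\min\{t_j,1/t_j\}$ and $\Lambda=\max\{1,\sqrt{nr/d}\}$, the penalty is

$$
\Psi(\kappa)=-\sum_{j=0}^J\alpha_j\sigma_j^2(\kappa)-\sum_{j=1}^J\beta_jH_j(\kappa),
$$

where

$$
\alpha_0=\frac{\sqrt n}{r},\qquad \alpha_j=\frac{\sqrt n}{\ell_j},\qquad \beta_j=64\Lambda\ell_j\omega_j^{-1/4}\quad(j\ge1).
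$$

> **Algorithm 1: Multivariate Wasserstein Transfer Learning**
>
> **Input:** target data $\nu_1,\dots,\nu_n$, pilot $\rho$, radius $\psi$.
>
> 1. Form $\mathcal K$ and $\Psi$.
> 2. Compute $\widehat\kappa=\arg\min_{\kappa\in\mathcal K}\{\sum_{i=1}^nW^2(\nu_i,\mu_\kappa)+\Psi(\kappa)\}$.
> 3. Return $\widehat m=\mu_{\widehat\kappa}$.

The variances stabilize the fit against the locally affine part of a transport potential, at a cost free of $d$. The entropies handle the remainder. Their cost depends on $d$, but the remainder is small on average near a Fréchet mean.

### 3.3 Adaptive Selection of the Radius

When $\psi$ is unknown, we choose among dyadic radii with the unsquared distance penalty of WaTL.

> **Algorithm 2: Adaptive Multivariate Wasserstein Transfer Learning**
>
> **Input:** target data with $n\ge2$, pilot $\rho$.
>
> 1. Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$.
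> 2. Put $\mu_0=\rho$. Let $\psi_l=\min\{2,2^l/\sqrt{n'}\}$ for $l=1,2,\dots$, stopping at the first $l$ with $\psi_l=2$. Let $\mu_l$ be the output of Algorithm 1 on the first subsample with radius $\psi_l$.
> 3. Let $\widehat F$ be the empirical Fréchet functional of the second subsample. Return the $\mu_l$ minimizing $\widehat F(\mu_l)+\lambda_lW(\mu_l,\rho)$, where $\lambda_l=8\sqrt{l/n'}$.

## 4 Theory

We begin with two known inequalities. The first follows from the variance equality of Le Gouic et al. (2023). The second is the fixed-point inequality of Álvarez-Esteban et al. (2016). Appendix A gives short proofs for arbitrary measures.

**Lemma 1.** *Let $m$ be a Fréchet mean of $P$, let $\mu\in\mathcal W$, and put $\bar v=\int v_\nu\,P(d\nu)$. Then*

$$
\mathcal E_P(\mu)\le W^2(\mu,m),\qquad \int|\bar v(y)-y|^2\mu(dy)\le\mathcal E_P(\mu).
$$

In particular, the pilot alone has risk at most $\psi^2$. Equality is possible, as Dirac measures show.

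**Condition 1.** *The law $P$ belongs to $\mathcal P(\rho,\psi)$. The observations $\nu_1,\dots,\nu_n$ are independent with a common law $P'$, and $\mathrm{TV}(P,P')\le\eta$.*

The case $\eta>0$ is used only for local regression.

**Theorem 1.** *Under Condition 1, for all $n,d\ge1$ and $\psi\in(0,2]$, Algorithm 1 satisfies $W(\widehat m,\rho)\le4\psi$ and*

$$
E\,\mathcal E_P(\widehat m)\le C\psi\min\Big\{\psi,\ \eta+\sqrt{\frac{1+d\psi}{n}}\Big\}.
$$

**Theorem 2.** *For all $n\ge1$, $d\ge2$ and $\psi\in(0,2]$,*

$$
c\min\Big\{\psi^2,\psi\sqrt{\frac{1+d\psi}{n}}\Big\}\le\mathfrak R_d(n,\psi)\le C\min\Big\{\psi^2,\psi\sqrt{\frac{1+d\psi}{n}}\Big\}.
$$

There are three regimes.

| Discrepancy | Minimax risk | Interpretation |
|---|---|---|
| $\psi\le\max\{n^{-1/2},d/n\}$ | $\psi^2$ | The source alone is optimal. |
| $n^{-1/2}\le\psi\le1/d$ | $\psi/\sqrt n$ | The product rate holds, free of $d$. |
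| $\psi\ge\max\{1/d,d/n\}$ | $\psi\sqrt{d\psi/n}$ | The effective dimension is $d\psi$. |

For example, fix $d\ge2$ and take $\psi=n^{-1/4}$. The source alone and the target alone each have worst-case risk of order $n^{-1/2}$. Together they attain $n^{-3/4}$.

**Remark 1.** The lower bound holds for every source sample size, since the source population can be taken to be the point mass at $\rho$.

The next theorem gives the cost of not knowing $\psi$.

**Theorem 3.** *Let the target sample be drawn from $P$, with $n\ge2$.*

*(i) For every $\psi\in[0,2]$ and $P\in\mathcal P(\rho,\psi)$, Algorithm 2 satisfies*

$$
E\,\mathcal E_P(\widehat m)\le\frac Cn+C\min\Big\{\psi^2,\ \psi\sqrt{\frac{\log(e+n\psi^2)+d\psi}{n}}\Big\}. \tag{3}
$$

*(ii) Let $d\ge2$. Suppose an estimator has risk at most $A/n$ whenever its pilot is a Fréchet mean of $P$. There is $C_A$, depending only on $A$, such that for $C_An^{-1/2}\le\psi\le2$ its maximal risk over $\rho$ and $P\in\mathcal P(\rho,\psi)$ is at least $c$ times the right side of (3).*

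Now let $\rho_1,\dots,\rho_K$ be pilots from $K$ sources, some of which may be uninformative. On the line, Theorem 3 of Zhang et al. identifies the informative sources under a separation condition. In higher dimensions, separation is not enough.

**Theorem 4.** *(i) Let $\rho$ be the $\rho_k$ whose smallest surrounding closed ball containing more than half of the pilots has the least radius. If more than half of the pilots lie within $\psi$ of one Fréchet mean of $P$, then Algorithm 2 with pilot $\rho$ satisfies (3).*

*(ii) For every $d\ge2$ and $n\ge1$ there are $\rho_1,\rho_2$ with $W(\rho_1,\rho_2)\ge1/6$, and laws $P_1,P_2$ whose unique Fréchet means are $\rho_1,\rho_2$, with the following properties. Every rule for selecting the informative source errs with probability at least $3/8$ under one of the laws. Every estimator has risk at least $c/\sqrt n$ under one of them.*

In part (ii) one source is perfect. Adding a single distant source nevertheless returns the risk, for fixed $d$, to the target-only order.

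**Remark 2.** Estimated pilots are handled by conditioning on them. Suppose each response of source $k$ is the image of its Fréchet mean under the gradient of an $\alpha$-strongly convex, $\beta$-smooth function, with $\beta-\alpha<1$. Then the empirical barycenter of $n_k$ responses has mean squared error $O(1/n_k)$ (Le Gouic et al., 2023, Corollary 2).

Fix $d$ and $K$. If a strict majority of sources are of this kind and have means within $\psi$ of a target mean, Theorem 4(i) gives

$$
\mathcal E_P(\widehat m)=O_p\Big(\frac1n+\sqrt{\frac{\log n}{n}}\big(\psi+n_*^{-1/2}\big)\Big),\qquad n_*=\min_kn_k .
$$

This has the form of the WaTL bound and requires no regularity of the target.

## 5 Conclusion

The product of discrepancy and sampling error is the minimax rate of Wasserstein transfer learning in every fixed dimension $d\ge2$, once $\psi\ge n^{-1/2}$. A source also reduces the effective dimension to $1+d\psi$. The nearly tied Fréchet means behind the lower bound prevent a general guarantee for source selection.

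These results concern statistical accuracy. Algorithm 1 is convex, but its size is exponential in $d$, and we report no experiments. We assume fully observed responses, and we do not treat global Fréchet regression with negative weights, whose objective need not be convex.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $(Y_0,Y_1)$ be an optimal coupling of $m$ and $\mu$, and put $w=W(m,\mu)$. For $t\in\mathbb R$, let $\mu_t$ be the law of $Y_0+t(Y_1-Y_0)$. By gluing,

$$
W^2(\nu,\mu_t)=\inf E|Y_0+t(Y_1-Y_0)-V|^2,
$$

where the infimum is over all couplings of $V\sim\nu$ with the pair $(Y_0,Y_1)$. After subtracting $t^2w^2$, this is an infimum of affine functions of $t$. Hence $g(t)=F_P(\mu_t)-t^2w^2$ is concave.

Minimality of $m$ gives $g(-t)\ge g(0)-t^2w^2$. So for $t>0$,

$$
g(1)-g(0)\le\frac{g(0)-g(-t)}t\le tw^2 .
$$

Letting $t\downarrow0$ proves the first inequality.

For the second, draw $\nu\sim P$ and then an optimal coupling $(Y,V)$ of $\mu$ and $\nu$. Then $Y$ is independent of $\nu$, so $E(V\mid Y)=\bar v(Y)$. Therefore

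$$
\min F_P\le F_P(\bar v_\#\mu)\le E|V-\bar v(Y)|^2=F_P(\mu)-E|\bar v(Y)-Y|^2. \qquad\square
$$

### A.2 Proof of Theorem 1

We need one lemma on the size of the penalty and one on the stability it provides. For $\kappa,\kappa'\in\mathcal K$ with $\kappa$ of full support, put $Y_j=E_\kappa(Y\mid S_j)$ and $Y_j'=E_{\kappa'}(Y\mid S_j)$. Conditional expectations are viewed as functions on the finite state space, so they can be integrated under either law.

Let $\mathrm{KL}_j$ be the relative entropy of the law of $S_j$ under $\kappa'$ with respect to its law under $\kappa$. Set

$$
B(\kappa',\kappa)=\sum_{j=0}^J\alpha_jE_{\kappa'}|Y_j'-Y_j|^2+\sum_{j=1}^J\beta_j\mathrm{KL}_j .
$$

Since $t_{j+1}=2t_j$, we have $\sum_j\omega_j\le\sum_j\omega_j^{1/4}\le C$.

**Lemma 2.** *On $\mathcal K$ we have $0\le-\Psi\le C(r\sqrt n+\Lambda dr)$. If $f$ is continuous and convex on $\mathcal K$, then $f+\Psi$ has a unique minimizer $\kappa$. It has full support, and*

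$$
(f+\Psi)(\kappa')-(f+\Psi)(\kappa)\ge B(\kappa',\kappa)\qquad\text{for all }\kappa'\in\mathcal K. \tag{4}
$$

**Lemma 3.** *Suppose $u:\mathcal Y\to\mathbb R$ and $v:\mathcal Y\to\mathbb B$ satisfy*

$$
u(y')\ge u(y)+\langle v(y),y'-y\rangle\qquad\text{for all }y,y'\in\mathcal Y. \tag{5}
$$

*If $\kappa,\kappa'\in\mathcal K$ and $\kappa$ has full support, then*

$$
|E_{\kappa'}u(Y)-E_\kappa u(Y)|\le\tfrac18B(\kappa',\kappa)+\Gamma(\kappa,v),
$$

*where*

$$
\Gamma(\kappa,v)=\frac{Cr}{\sqrt n}+\frac1\Lambda\sum_{j=1}^J\omega_j^{1/4}E_\kappa\langle v(Y),Y-Y_{j-1}\rangle .
$$

#### A.2.1 Proof of Lemma 2

*Size.* Both $Z$ and $Z+T_j$ are functions of $S_j$, so $\sigma_j^2\le\min\{r^2,\ell_j^2\}$. Hence $\alpha_0\sigma_0^2\le r\sqrt n$, and $\alpha_j\sigma_j^2\le r\sqrt n\,\omega_j$ for $j\ge1$.

To bound $H(T_i)$, put $x=|Y-Z|/\ell_i$. Let $N=0$ if $x\le1$ and $N=\lceil\log_2x\rceil$ otherwise. Then $N\le2\min\{x^2,x^{1/2}\}$, so

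$$
q:=EN\le2\min\{t_i^2,t_i^{1/2}\}.
$$

The geometric law maximizes entropy on the nonnegative integers at a given mean. Thus $H(N)\le(1+q)\log(1+q)-q\log q\le Cq^{3/4}$.

If $N=0$, then $T_i=0$. If $N=k\ge1$, then $|T_i|\le(2^k+1)\ell_i$, and a volume comparison leaves at most $(2^{k+1}+3)^d\le8^{kd}$ possible values. Therefore

$$
H(T_i)\le H(N)+qd\log8\le Cd\min\{t_i^{3/2},t_i^{1/2}\}.
$$

Summing the geometric series over $i\le j$ gives $H_j\le Cd\,t_j\omega_j^{1/2}$. Hence $\beta_jH_j\le C\Lambda dr\,\omega_j^{1/4}$. Summing over $j$ proves the bound on $-\Psi$.

*Convexity.* The functions $\sigma_j^2$ and $H_j$ are continuous on $\mathcal K$. The first is concave because $\sigma_j^2(\kappa)=\min_gE_\kappa|Y-g(S_j)|^2$. The second is concave because $H_j=H(S_j)-H(Z)$ and the law of $Z$ is fixed. Moreover, $H_J$ is strictly concave. So $f+\Psi$ has a unique minimizer $\kappa$.

The set $\mathcal K$ contains a law of full support: mix the diagonal coupling with a small amount of a product law. If $\kappa$ vanished somewhere, moving a small fraction $t$ towards this law would raise $H_J$ by order $t\log(1/t)$. By convexity, the other terms of the objective would rise by at most $O(t)$. This contradicts minimality, so $\kappa$ has full support.

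Thus $\Psi$ is differentiable at $\kappa$. The tangent to $\sigma_j^2$ there is $\kappa'\mapsto E_{\kappa'}|Y-Y_j|^2$, which exceeds $\sigma_j^2(\kappa')$ by $E_{\kappa'}|Y_j'-Y_j|^2$. The tangent to $H_j$ exceeds $H_j(\kappa')$ by $\mathrm{KL}_j$. Hence

$$
\Psi(\kappa')-\Psi(\kappa)-D\Psi(\kappa)(\kappa'-\kappa)=B(\kappa',\kappa).
$$

Minimality and convexity of $f$ give $f(\kappa')-f(\kappa)+D\Psi(\kappa)(\kappa'-\kappa)\ge0$. Adding the two relations proves (4). $\square$

#### A.2.2 Proof of Lemma 3

*Decomposition.* Put $u_j=E_\kappa\{u(Y)\mid S_j\}$, $a_j=E_\kappa\{v(Y)\mid S_j\}$ and $a_{-1}=0$. Consider the piecewise affine approximations $A_j=u_j+\langle a_j,Y-Y_j\rangle$. They satisfy $A_J=u(Y)$ and

$$
A_j-A_{j-1}=\langle a_j-a_{j-1},Y-Y_j\rangle+R_j,\qquad R_j=u_j-u_{j-1}-\langle a_{j-1},Y_j-Y_{j-1}\rangle .
$$

Since $Z$ has the same law under $\kappa$ and $\kappa'$, we have $E_{\kappa'}u_0=E_\kappa u(Y)$. Telescoping gives

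$$
E_{\kappa'}u(Y)-E_\kappa u(Y)=\sum_{j=0}^JE_{\kappa'}\langle a_j-a_{j-1},Y_j'-Y_j\rangle+\sum_{j=1}^JE_{\kappa'}R_j. \tag{6}
$$

*The affine terms.* Fix $j\ge1$ and put $q_j(z)=\kappa(|Y-Z|>\ell_j\mid Z=z)$. Consider a state with $Z=z$ and $|Y-Z|\le\ell_j$. By (2), its cells for $S_j$ and $S_{j-1}$ are

$$
\{Z=z,\ |Y-Z|\le\ell_j\}\subset\{Z=z,\ |Y-Z|\le\ell_{j-1}\}.
$$

The first carries at least a fraction $1-q_j(z)$ of the $\kappa$-mass of the second. Hence $|a_j-a_{j-1}|\le2q_j(z)$ at this state. At every state, $|a_j-a_{j-1}|\le2$. The common law of $Z$ and Markov's inequality now give

$$
E_{\kappa'}|a_j-a_{j-1}|^2\le\min\big\{4,\ 4Eq_j(Z)+4\kappa'(|Y-Z|>\ell_j)\big\}\le8\min\{1,t_j^2\}.
$$

Apply $|\langle a,y\rangle|\le\alpha_j|y|^2/8+2|a|^2/\alpha_j$ to each term, using $|a_0|\le1$ when $j=0$. The first sum in (6) is then at most, in absolute value,

$$
\frac18\sum_{j=0}^J\alpha_jE_{\kappa'}|Y_j'-Y_j|^2+\frac r{\sqrt n}\Big(2+16\sum_{j=1}^J\omega_j\Big). \tag{7}
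$$

*The remainders.* Fix $j\ge1$. Under $\kappa$, let $\widetilde Y$ be a conditionally independent copy of $Y$ given $S_{j-1}$, and define

$$
D=E\{u(Y)-u(\widetilde Y)-\langle v(\widetilde Y),Y-\widetilde Y\rangle\mid Z,Y\}.
$$

By (5), the integrand lies between $0$ and $\langle v(Y)-v(\widetilde Y),Y-\widetilde Y\rangle$. By (2), $|Y-\widetilde Y|\le4\ell_j$. Using also the exchangeability of $Y$ and $\widetilde Y$, we get

$$
0\le D\le8\ell_j,\qquad E_\kappa D=E_\kappa\langle v(Y),Y-Y_{j-1}\rangle .
$$

The variable $D$ differs from $u(Y)-\langle a_{j-1},Y\rangle$ by a function of $S_{j-1}$. So $R_j=E_\kappa(D\mid S_j)-E_\kappa(D\mid S_{j-1})$, and

$$
E_\kappa R_j=0,\qquad|R_j|\le8\ell_j,\qquad E_\kappa R_j^2\le E_\kappa D^2\le8\ell_jE_\kappa D .
$$

For any function $g$ of $S_j$, the variational inequality for relative entropy gives $E_{\kappa'}g\le\mathrm{KL}_j+\log E_\kappa e^g$. Take $g=\pm8R_j/\beta_j$. Since $\beta_j\ge64\ell_j$, we have $|g|\le1$ and $e^g\le1+g+g^2$. Thus

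$$
|E_{\kappa'}R_j|\le\frac{\beta_j}8\mathrm{KL}_j+\frac8{\beta_j}E_\kappa R_j^2\le\frac{\beta_j}8\mathrm{KL}_j+\frac{\omega_j^{1/4}}\Lambda E_\kappa\langle v(Y),Y-Y_{j-1}\rangle .
$$

Summing over $j$ and adding (7) proves the lemma. $\square$

#### A.2.3 Proof of Theorem 1 Given Lemmas 2 and 3

Let $m$ be a Fréchet mean of $P$ within $\psi$ of $\rho$. Every $\kappa\in\mathcal K$ satisfies $W(\mu_\kappa,\rho)\le4\psi$. By Lemma 1,

$$
\mathcal E_P(\mu_\kappa)\le25\psi^2. \tag{8}
$$

This proves the theorem if $\eta>\psi$ or $nr<d$. Assume from now on that $\eta\le\psi$ and $nr\ge d$.

*One observation.* Fix $\nu\in\mathcal W$ and a law $\kappa\in\mathcal K$ of full support. Let $\phi$ and $(Y,V)$ be the potential and optimal coupling for $(\mu_\kappa,\nu)$. For each $y'\in\mathcal Y$, almost surely,

$$
\phi(y')-\phi(Y)\le|y'-V|^2-|Y-V|^2 .
$$

Conditioning on $Y$ shows that $u(y)=\{|y|^2-\phi(y)\}/2$ and $v_\nu$ satisfy (5). So do $|y|^2/2$ and the identity map. Duality and two applications of Lemma 3 give, for every $\kappa'\in\mathcal K$,

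$$
W^2(\nu,\mu_\kappa)-W^2(\nu,\mu_{\kappa'})\le E_\kappa\phi(Y)-E_{\kappa'}\phi(Y)\le\tfrac12B(\kappa',\kappa)+G(\kappa,\nu), \tag{9}
$$

where $G(\kappa,\nu)=2\Gamma(\kappa,\mathrm{id})+2\Gamma(\kappa,v_\nu)$.

*Averaging.* Put $\bar v'=\int v_\nu\,P'(d\nu)$. By Lemma 1 and (8),

$$
\|\bar v'-\mathrm{id}\|_{L^2(\mu_\kappa)}\le5\psi+2\eta\le7\psi .
$$

Also $E_\kappa\langle Y,Y-Y_{j-1}\rangle=\sigma_{j-1}^2\le r^2$. By Cauchy–Schwarz,

$$
E_\kappa\langle\bar v'(Y),Y-Y_{j-1}\rangle\le r^2+7\psi r\le4r^2 .
$$

For a single $\nu$, the corresponding bound is only $r$. This gain turns $d$ into $d\psi$. Since $\Gamma$ is affine in $v$,

$$
\int G(\kappa,\nu)\,P'(d\nu)\le C\Big(\frac r{\sqrt n}+\frac{r^2}\Lambda\Big). \tag{10}
$$

*Leaving one out.* Add an independent observation $\nu_{n+1}\sim P'$, keeping $\mathcal K$ and $\Psi$ unchanged. Put $f_i(\kappa)=W^2(\nu_i,\mu_\kappa)$. Let $\kappa^+$ minimize $\sum_{i=1}^{n+1}f_i+\Psi$, and let $\kappa^{-i}$ minimize the same objective without $f_i$.

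Set $\Delta_i=f_i(\kappa^{-i})-f_i(\kappa^+)$. Minimality of $\kappa^+$ and (4) give

$$
\Delta_i\ge\Big(\sum_{k\ne i}f_k+\Psi\Big)(\kappa^+)-\Big(\sum_{k\ne i}f_k+\Psi\Big)(\kappa^{-i})\ge B(\kappa^+,\kappa^{-i}).
$$

Together with (9), this yields $\Delta_i\le2G(\kappa^{-i},\nu_i)$. Since $\kappa^{-i}$ is independent of $\nu_i$, (10) bounds $E\Delta_i$.

Put $m^\circ=\Pi_\#m$. Since $W(\Pi_\#\rho,m^\circ)\le r$, some element of $\mathcal K$ has second marginal $m^\circ$. Comparing $\kappa^+$ with it gives

$$
\sum_{i=1}^{n+1}f_i(\kappa^+)\le\sum_{i=1}^{n+1}W^2(\nu_i,m^\circ)+\sup_{\mathcal K}(-\Psi).
$$

For each $i$, $Ef_i(\kappa^{-i})=EF_{P'}(\widehat m)$. Averaging over $i$ and using Lemma 2 with $\Lambda=\sqrt{nr/d}$, we obtain

$$
EF_{P'}(\widehat m)-F_{P'}(m^\circ)\le C\Big(\frac r{\sqrt n}+\frac{\Lambda dr}n+\frac{r^2}\Lambda\Big)\le Cr\sqrt{\frac{1+dr}n}.
$$

Finally, $W(\widehat m,m^\circ)\le2r$. By (1), replacing $P'$ by $P$ on the left costs at most $16r\eta$. Also by (1), $\mathcal E_P(m^\circ)\le4\psi/\sqrt n$. This proves the theorem. $\square$

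### A.3 Proof of Theorem 2

The upper bound is Theorem 1 with $\eta=0$. The lower bound uses two families of populations. We describe each in a larger ball and then shrink it. Dividing all points by $s$ divides excess risks by $s^2$.

Both families are analysed with the same two inequalities. For a random finitely supported $\nu\sim P$, put

$$
h_\nu(y)=\max_{w\in\operatorname{supp}\nu}\langle y,w\rangle,\qquad\Phi(y)=|y|^2-2Eh_\nu(y),\qquad M=E\int|w|^2\nu(dw).
$$

Expanding the transport cost gives

$$
F_P(\mu)\ge M+\int\Phi\,d\mu. \tag{11}
$$

Conversely, let $U$ be independent of $\nu$, and suppose $V(\nu,U)$ has law $\nu$ for each fixed $\nu$. Then $Y=E(V\mid U)$ satisfies

$$
F_P(\operatorname{Law}Y)\le E|V-Y|^2=M-E|Y|^2. \tag{12}
$$

#### A.3.1 Two Competing Means

For $0<p\le1/4$ and $|\varepsilon|\le1/4$, let

$$
V=\begin{cases}(2,1)&\text{with probability }(1-p)(1+\varepsilon)/2,\\(2,-1)&\text{with probability }(1-p)(1-\varepsilon)/2,\\(0,1)&\text{with probability }p,\end{cases}
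$$

padded with zeros if $d>2$. Let $P_{p,\varepsilon}$ be the law of $\frac12(\delta_{V/3}+\delta_{-V/3})$.

**Lemma 4.** *There is a measurable $\theta:\mathcal W\to[0,1]$ with the following property. For $0<\varepsilon\le1/4$, the laws $P_\pm=P_{p,\pm\varepsilon}$ have unique Fréchet means $m_\pm$, and*

$$
\mathcal E_{P_+}\ge\frac{p\varepsilon}3\theta,\qquad\mathcal E_{P_-}\ge\frac{p\varepsilon}3(1-\theta),
$$

$$
W(m_+,m_-)=\tfrac23\{p+(1-p)\varepsilon\},\qquad\chi^2(P_-\|P_+)\le5\varepsilon^2 .
$$

*Proof.* Work before division by 3. Given $y$, let $\sigma(V)$ be the sign of $\langle y,V\rangle$, taken as $+1$ at zero. With $w_\sigma=E\{\sigma(V)V\}$,

$$
\Phi(y)=|y-w_\sigma|^2-|w_\sigma|^2 .
$$

Consider any assignment of signs to the three values of $V$. If the first two signs agree, then under $P_\pm$, up to an overall sign,

$$
w_\sigma=\big(2(1-p),\ \pm(1-p)\varepsilon+sp\big),
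$$

where $s=1$ if the third sign agrees with them and $s=-1$ otherwise. In this case $|w_\sigma|^2\ge9/4$. If the first two signs differ, then $|w_\sigma|^2\le4\varepsilon^2+1\le5/4$.

The maximum of $|w_\sigma|^2$ is therefore attained at $s=1$ under $P_+$ and at $s=-1$ under $P_-$. Up to an overall sign, the maximizers are

$$
w_\pm=\big(2(1-p),\ \pm\{p+(1-p)\varepsilon\}\big).
$$

Every other pattern falls short by at least $4p(1-p)\varepsilon\ge3p\varepsilon$.

Apply (12) to $U\sigma(V)V$, where $\sigma$ is optimal and $U$ is a fair sign. Together with (11), this shows that the uniform law on $\{w_\pm,-w_\pm\}$ is a Fréchet mean. The risk bounds follow on letting $\theta(\mu)$ be the $\mu$-mass of the points whose three signs are not all equal, and dividing by 9.

By (11), any Fréchet mean is supported on $\{w_\pm,-w_\pm\}$. It must be centered, because every $\nu$ is centered. So it is unique, and the distance formula follows by matching nearest atoms. Finally, $\chi^2(P_-\|P_+)=4(1-p)\varepsilon^2/(1-\varepsilon^2)\le5\varepsilon^2$. $\square$

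If $\varepsilon\le n^{-1/2}/8$, then

$$
\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le\tfrac12\big(e^{5n\varepsilon^2}-1\big)^{1/2}\le\tfrac14. \tag{13}
$$

Every estimator then has $E_+\theta(\widehat m)+E_-\{1-\theta(\widehat m)\}\ge3/4$. Hence

$$
\max_\pm E_\pm\mathcal E_{P_\pm}(\widehat m)\ge p\varepsilon/8. \tag{14}
$$

Take $p=\psi/8$, $\varepsilon=\min\{\psi,n^{-1/2}\}/8$ and $\rho=m_+$. Both laws belong to $\mathcal P(\rho,\psi)$, so

$$
\mathfrak R_d(n,\psi)\ge c\min\{\psi^2,\psi/\sqrt n\}. \tag{15}
$$

This proves Theorem 2 for $d<47$.

#### A.3.2 A Hidden Matching

Let $d\ge47$ and $k=\lfloor(d-1)/2\rfloor$. Take a maximal family of unit vectors $e_1,\dots,e_R\in\mathbb R^k$ with pairwise inner products at most $1/2$. The caps $\{\langle\cdot,e_a\rangle\ge1/2\}$ cover the sphere, and each has normalized measure at most $e^{-k/8}$ (Ball, 1997, Lemma 2.2). Thus $R\ge e^{k/8}\ge16$.

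Put $p=\psi/400$, fix $0<\varepsilon\le1/2$, and let $\pi$ be a permutation of $\{1,\dots,R\}$. Work in $\mathbb R^k\times\mathbb R^k\times\mathbb R\subset\mathbb R^d$, and divide all points by 2 at the end. Under $P_\pi$, the response is uniform on one of the following sets.

| Probability | Support |
|---|---|
| $80p$ | $\{(e_a,0,0):a\le R\}$ |
| $80p$ | $\{(0,e_b,0):b\le R\}$ |
| $20p$ | $\{(0,0,1),(0,0,-1)\}$ |
| $p$ | $\{(e_a,0,\xi_a):a\le R\}\cup\{(0,e_b,\zeta_b/2):b\le R\}$ |
| $1-181p$ | $\{0\}$ |

In the fourth type, the pairs $(\xi_a,\zeta_{\pi(a)})$ are independent over $a$. Each takes the value $(x,z)\in\{-1,1\}^2$ with probability $(1-\varepsilon xz)/4$.

For $y=(y_1,y_2,y_3)$, let $a(y)$ maximize $\langle y_1,e_a\rangle$, let $b(y)$ maximize $\langle y_2,e_b\rangle$, and let $s(y)\in\{-1,1\}$ maximize $sy_3$. Any unused coordinate of $y$ is ignored. These labels do not depend on $\pi$.

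**Lemma 5.** *After division by 2, $P_\pi\in\mathcal P(\delta_0,\psi)$, and every $\mu\in\mathcal W$ satisfies*

$$
\mathcal E_{P_\pi}(\mu)\ge\tfrac52p^2\varepsilon\ \mu\{y:b(y)\ne\pi(a(y))\}.
$$

*Proof.* Work before division by 2. Fix $y$ with labels $(a,b,s)$, and put $z=p(80e_a,80e_b,20s)$. Write $E_4$ for expectation given the fourth type. Then

$$
\Phi(y)=|y|^2-2\langle y,z\rangle-2pE_4h_\nu(y).
$$

For a response of the fourth type, the inner product of $z$ with $(e_a,0,\xi_a)$ is $80p+20ps\xi_a$. With $(0,e_b,\zeta_b/2)$ it is $80p+10ps\zeta_b$. With any other atom it is at most $60p$. The best atom is therefore

$$
V_{abs}=\begin{cases}(e_a,0,s)&\text{if }\xi_a=s,\\(0,e_b,\zeta_b/2)&\text{if }\xi_a=-s,\end{cases}
$$

and it wins by at least $10p$. The support has diameter less than 3, so

$$
h_\nu(y)\le\langle y,V_{abs}\rangle+(3|y-z|-10p)_+ .
$$

Since $E_4\xi_a\zeta_b=-\varepsilon\mathbf 1\{b=\pi(a)\}$, we have

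$$
y_{abs}:=z+pE_4V_{abs}=p\Big(\tfrac{161}2e_a,\ \tfrac{161}2e_b,\ s\big[\tfrac{41}2+\tfrac\varepsilon4\mathbf 1\{b=\pi(a)\}\big]\Big).
$$

Put $x=|y-y_{abs}|$. Then $3|y-z|\le3x+5p$. Since $x^2-6px+10p^2>0$,

$$
\Phi(y)\ge x^2-|y_{abs}|^2-2p(3x-5p)_+\ge-|y_{abs}|^2 .
$$

The quantity $|y_{abs}|^2$ has a common value $\gamma$ when $b=\pi(a)$, and is at most $\gamma-10p^2\varepsilon$ otherwise. By (11),

$$
F_{P_\pi}(\mu)\ge M-\gamma+10p^2\varepsilon\,\mu\{b(y)\ne\pi(a(y))\}.
$$

It remains to attain $M-\gamma$. Let $U=(a,s)$ be uniform and put $b=\pi(a)$. According to the type of $\nu$, let $V(\nu,U)$ be $(e_a,0,0)$, $(0,e_b,0)$, $(0,0,s)$, $V_{abs}$ or $0$.

This variable has law $\nu$. In the fourth type, one value of $s$ selects the atom indexed by $a$ in the first set, and the other selects the atom indexed by $\pi(a)$ in the second. Also $E(V\mid U)=y_{a\pi(a)s}$. By (12), the law of this point attains $M-\gamma$ and is a Fréchet mean. Its support has radius at most $181\sqrt2\,p\le\psi$. Dividing by 2 completes the proof. $\square$

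Now draw $\pi$ uniformly. The likelihood of the sample is proportional to $\prod_aL_{a\pi(a)}$, where

$$
L_{ab}=\prod_{i\text{ of the fourth type}}(1-\varepsilon\xi_{ia}\zeta_{ib}).
$$

We have $|E_4\xi_a\zeta_b|\le\varepsilon\le1/2$. Taylor's theorem therefore gives an absolute constant $C_1$ such that, for every $\pi$, $a$ and $b$,

$$
E_\pi L_{ab}^{\pm32}\le(1+C_1p\varepsilon^2)^n .
$$

Choose $\varepsilon=\min\{1/2,\sqrt{\log R/(C_1np)}\}$, so that the right side is at most $R$. By Markov's inequality and a union bound, all $L_{ab}$ lie in $[R^{-1/8},R^{1/8}]$ with probability at least $1-2/R$.

Exchanging the values $b$ and $b'$ is a bijection from $\{\pi:\pi(a)=b\}$ to $\{\pi:\pi(a)=b'\}$. It changes at most two factors of the likelihood. On the event above,

$$
\Pr\{\pi(a)=b\mid\text{data}\}\le R^{1/2}\Pr\{\pi(a)=b'\mid\text{data}\}.
$$

Summing over $b'$ bounds the left side by $R^{-1/2}$, for all $a$ and $b$ at once. By Lemma 5, every estimator has Bayes risk at least

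$$
\tfrac52p^2\varepsilon\,(1-2/R-R^{-1/2})\ge p^2\varepsilon\ge c\min\{\psi^2,\psi\sqrt{d\psi/n}\}.
$$

Combining this with (15) proves Theorem 2. $\square$

### A.4 Proof of Theorem 3

(i) Condition on the first subsample. Put $w_l=W(\mu_l,\rho)$, so that $w_0=0$ and $w_l\le4\psi_l$ for $l\ge1$. Let

$$
D_l=(\widehat F-F_P)(\mu_l)-(\widehat F-F_P)(\rho).
$$

Then $ED_l=0$, and $D_l=0$ if $w_l=0$. Otherwise, (1) and Hoeffding's inequality give, for $t\ge0$,

$$
\Pr(-D_l>\lambda_lw_l+t)\le e^{-2l}\exp\{-n't^2/(32w_l^2)\}.
$$

Integrating in $t$ and summing,

$$
\sum_lE(-D_l-\lambda_lw_l)_+\le\frac C{n'}\sum_{l\ge1}2^le^{-2l}\le\frac Cn .
$$

For each fixed $l$, the selection rule implies

$$
F_P(\widehat m)\le F_P(\mu_l)+D_l+\lambda_lw_l+\sum_k(-D_k-\lambda_kw_k)_+ .
$$

Hence $E\mathcal E_P(\widehat m)\le E\mathcal E_P(\mu_l)+\lambda_lEw_l+C/n$.

Taking $l=0$ gives $\psi^2+C/n$ by Lemma 1. This suffices when $\psi<1/\sqrt{n'}$. Otherwise, also take the first $l\ge1$ with $\psi_l\ge\psi$. Then $\psi_l\le2\psi$ and $l\le C\log(e+n\psi^2)$, so Theorem 1 gives the other term of the minimum in (3).

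(ii) Put $\tau=n\psi^2$, which we may assume is at least $e$. Use Lemma 4 with

$$
p=\psi/8,\qquad\varepsilon=\tfrac18\sqrt{(\log\tau)/n}\le\psi/8,\qquad\rho=m_+ .
$$

The pilot is exact under $P_+$, so

$$
E_+\theta(\widehat m)\le\frac{3A}{np\varepsilon}\le192A\tau^{-1/2}.
$$

The likelihood ratio of the sample has second moment at most $e^{5n\varepsilon^2}\le\tau^{1/4}$ under $P_+$. By Cauchy–Schwarz and $\theta^2\le\theta$,

$$
E_-\theta(\widehat m)\le(192A)^{1/2}\tau^{-1/8}.
$$

This is at most $1/2$ when $C_A$ is large enough. The risk under $P_-\in\mathcal P(\rho,\psi)$ is then at least $p\varepsilon/6=c\psi\sqrt{(\log\tau)/n}$, which is also at least $c/n$. Theorem 2 supplies the term involving $d\psi$. $\square$

### A.5 Proof of Theorem 4

(i) This is the majority argument of Nemirovski and Yudin (1983). A ball of radius $2\psi$ about an informative pilot contains more than half of the pilots. So the selected ball has radius at most $2\psi$. It contains an informative pilot, because two strict majorities intersect. Hence $P\in\mathcal P(\rho,\min\{3\psi,2\})$, and Theorem 3(i) applies.

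(ii) Use Lemma 4 with $p=1/4$ and $\varepsilon=n^{-1/2}/8$, and take $m_+$ and $m_-$ as the pilots. Their distance is at least $1/6$. The two claims follow from (13) and (14). $\square$

## Appendix B: Transfer Learning for Local Fréchet Regression

Let $(X_i,\nu_i)$, $i\le n$, be independent copies of $(X,\nu)\in\mathbb R\times\mathcal W$, and fix a query point $x$. We use the same type of smoothness assumption as Zhang et al. (2025).

**Condition 2.** *The conditional density $g_\nu$ of $X$ given $\nu$ is twice continuously differentiable, with $|g_\nu''|\le L$ for every $\nu$. The marginal density $q=Eg_\nu$ satisfies $q(x)\ge q_0>0$.*

If $Q$ is the marginal law of $\nu$, the conditional law at $x$ is $P_x(d\nu)=g_\nu(x)Q(d\nu)/q(x)$. The local estimator applies Algorithm 1 to the responses with $|X_i-x|\le h$. It returns $\rho$ if there are none.

**Theorem 5.** *Suppose Condition 2 holds and $P_x\in\mathcal P(\rho,\psi)$, with $\psi\in(0,2]$. There are $h_0$ and $C$, depending only on $L$ and $q_0$, such that the local estimator with $h=h_0\min\{1,((1+d\psi)/n)^{1/5}\}$ satisfies*

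$$
E\,\mathcal E_{P_x}(\widehat m)\le C\min\Big\{\psi^2,\ \psi\Big(\frac{1+d\psi}n\Big)^{2/5}\Big\}.
$$

*If $d\ge2$, $q_0\le(2\pi)^{-1/2}$ and $L$ exceeds an absolute constant, every estimator has maximal risk at least $c\min\{\psi^2,\psi n^{-2/5}\}$ over these pilots and laws. This is therefore the minimax rate for each fixed $d\ge2$.*

*Proof.* Let $\bar g_\nu$ and $\bar q$ be the averages of $g_\nu$ and $q$ over $[x-h,x+h]$. By Taylor's theorem, they differ from $g_\nu(x)$ and $q(x)$ by at most $Lh^2/6$. Choose $h_0$ so that $\bar q\ge q_0/2$.

Given their number $N$, the responses in the window are independent with law $P'(d\nu)=\bar g_\nu Q(d\nu)/\bar q$. Moreover,

$$
2\,\mathrm{TV}(P',P_x)\le\frac{|\bar q-q(x)|+\int|\bar g_\nu-g_\nu(x)|\,dQ}{q(x)}\le\frac{Lh^2}{3q_0}.
$$

Since $N$ is binomial with parameters $n$ and $2h\bar q$, we have $E(N+1)^{-1/2}\le(nhq_0)^{-1/2}$. Theorem 1, together with Lemma 1 when $N=0$, gives

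$$
E\,\mathcal E_{P_x}(\widehat m)\le C\psi\min\Big\{\psi,\ h^2+\sqrt{\frac{1+d\psi}{nh}}\Big\}.
$$

The stated bandwidth proves the upper bound when $1+d\psi\le n$. Otherwise the bound $C\psi^2$ suffices.

For the lower bound, put $h=n^{-1/5}$, $p=\psi/8$ and $\varepsilon=\min\{\psi,h^2\}/8$. Let $X\sim N(x,1)$ and $\varphi(t)=e^{-(t-x)^2/h^2}$. Under the two hypotheses, let $\nu$ given $X=t$ have law $P_{p,\pm\varepsilon\varphi(t)}$.

Each $g_\nu$ is either $q$ or $q(1\pm\varepsilon\varphi)/(1\pm\varepsilon\int q\varphi)$. Since $\varepsilon\le h^2/8$, its second derivative is bounded by an absolute constant. By Lemma 4, the chi-square divergence of one observation is at most $5\varepsilon^2\int q\varphi^2\le5\varepsilon^2h$.

As $n\varepsilon^2h\le1/64$, the two sample laws are within total variation $1/4$, as in (13). At $x$, the conditional laws are $P_{p,\pm\varepsilon}$, and both belong to $\mathcal P(m_+,\psi)$. The argument for (14) gives risk at least $p\varepsilon/8=c\min\{\psi^2,\psi n^{-2/5}\}$. $\square$
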